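# On a maximization problem of the buckling load of trusses: hardness and exact pseudoconvex relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The buckling load of a truss is governed by the maximum generalized eigenvalue of a matrix pair that depends nonlinearly on the design. We determine how far the pseudoconvex theory of affine matrix pairs extends to this problem. On a fixed ground structure, it stops at static determinacy: with one redundant bar, the optimal buckling load is NP-hard to approximate, even within an exponential factor when the areas have a positive lower bound. When joints may be added, it applies without loss. Every design of the affine relaxation that ignores kinematic compatibility is approximated by statically determinate elastic trusses with negligible extra volume. This holds in the plane and in space, for several load cases, and with stress and compliance constraints. In particular, optimal elastic and plastic designs have the same infimal volume for any finite set of loads. We deduce a duality theorem of Michell type for globally stable elastic trusses. All results concern linear elasticity and linear buckling analysis.

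## 1 Introduction

Our subject is the design problem

$$
\underset{x\in S}{\mathrm{Minimize}}\ \ \lambda_1\bigl(-G(q(x)),K(x)\bigr),\qquad S=\{x\in\mathbb R^m_{>0}\mid l^{\mathrm T}x\le V_0,\ x_e\ge x_{\min}\}. \tag{1}
$$

Here $x$ and $l$ are the cross-sectional areas and lengths of the bars of a truss, $K(x)$ is its stiffness matrix, and $q(x)$ is the vector of elastic bar forces under a load $f$. The matrix $G(q)$ is the geometric stiffness matrix, and $\lambda_1$ denotes the maximum generalized eigenvalue. When positive, the objective value is the reciprocal of the buckling load factor.

Both $K$ and $G$ are linear, but $q(x)$ is not. If the forces are only required to satisfy the equilibrium equation $Cq=f$ and a stress bound $\sigma$, we obtain the relaxation

$$
\underset{x\in S,\ q\in\mathbb R^m}{\mathrm{Minimize}}\ \ \lambda_1\bigl(-G(q),K(x)\bigr)\quad\text{subject to}\quad Cq=f,\ \ |q_e|\le\sigma x_e. \tag{2}
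$$

We ask how hard (1) is, and what is lost by solving (2) instead.

### 1.1 Motivating example

Vibration and buckling are the two basic eigenvalue problems of structural design. For the vibration of a truss, both matrices are affine in $x$. The objective function is then quasiconvex [2]. Nishioka, Toyoda, Tanaka and Kanno [1] proved that it is pseudoconvex, so that every stationary point is globally optimal. They excluded buckling because of its nonlinearity, and named nonlinear matrix functions as a direction for further research.

The nonlinearity has a single source. In a redundant truss, the load is shared among the bars in such a way that their elongations are geometrically compatible. Problem (2) discards this condition and falls within the theory of [1]. However, its solution need not describe any unprestressed elastic structure.

### 1.2 Related work

Truss design with global stability constraints was formulated as a nonconvex semidefinite program by Ben-Tal et al. [3] and Kočvara [4]. The work closest to ours is that of Weldeyesus et al. [5], who drop compatibility and solve the resulting linear semidefinite program at large scale. In [6], they also optimize the positions of the joints by local methods. The relaxation is due to these authors and gives a lower bound on the volume. We know of no earlier theorem on its exactness, or on the complexity of (1). Truss design with discrete areas is known to be NP-hard [7].

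For one load and no stability constraint, compatibility can be dropped because an optimal truss can be chosen statically determinate [8]. Michell's duality theorem [9,10] describes the optimum over all layouts. This argument fails for several loads [11]. In that case, the problem without compatibility is called plastic design, and it bounds the elastic optimum from below [12].

Our construction draws on two ideas from other areas. The first is that a joint with $d+1$ bars in $\mathbb R^d$ fixes the ratios of their forces. It underlies the rank-one networks of [13] and the uniloadable webs of Bouchitté, Mattei, Milton and Seppecher [14]. The second is the stabilization of a mechanism by tension, as in the prestress stability of Connelly and Whiteley [15]. The new ingredient is a small lever that is free to turn in the equilibrium equations but is locked in the stability condition. It allows us to prescribe the forces without losing the stiffness provided by redundant bars.

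### 1.3 Contribution

First, we locate the boundary of tractability on a fixed ground structure. Without redundant bars, (1) is pseudoconvex. With one redundant bar, it is NP-hard to approximate within $2^{m^c}$ for any fixed $c$ if $x_{\min}>0$, and within $m^{1/2-\epsilon}$ if $x_{\min}=0$ (Theorem 5).

Second, we prove that the relaxation is exact when joints may be added (Theorem 9). Any strictly stable relaxed design can be converted into a statically determinate elastic truss with arbitrarily small changes in volume and bar forces. Thus a stationary point of (2) yields trusses that match or exceed the NP-hard optimum of (1) under the same stress bound, up to an arbitrarily small error. Without the stability constraint, the theorem identifies the elastic and plastic optima for every finite set of loads.

Third, we express the least volume of a stress-constrained, globally stable elastic truss as an attained maximum over virtual displacement fields (Theorem 12). This gives certificates of optimality among all trusses.

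### 1.4 Paper organization and notation

Section 2 sets up the model. Section 3 treats fixed ground structures, and Section 4 treats added joints. Section 5 contains two examples, and Section 6 concludes.

The symbols $\succeq0$ and $\succ0$ denote positive semidefiniteness and definiteness. We identify symmetric matrices with their quadratic forms. The dimension $d$ is 2 or 3, and Young's modulus is 1.

## 2 Preliminaries

### 2.1 Definitions

**Definition 1 (Truss).** A truss consists of finitely many joints placed in $\mathbb R^d$ and $m$ bars, each connecting two joints at different positions. Supports fix some displacement components, and the remaining ones form a vector $v\in\mathbb R^n$. As usual for ground structures, bars may cross or overlap.

Let $t_e$ be the unit direction of bar $e$, and let $\Delta_ev$ be the displacement of its head relative to its tail. The equilibrium matrix $C\in\mathbb R^{n\times m}$ and the matrices $K,G$ are defined by

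$$
(C^{\mathrm T}v)_e=t_e^{\mathrm T}\Delta_ev,\qquad
v^{\mathrm T}K(x)v=\sum_e\frac{x_e}{l_e}(t_e^{\mathrm T}\Delta_ev)^2,
$$

$$
v^{\mathrm T}G(q)v=\sum_e\frac{q_e}{l_e}\bigl\|(I-t_et_e^{\mathrm T})\Delta_ev\bigr\|^2 .
$$

Positive forces are tensile. The truss is *rigid* if $\operatorname{rank}C=n$, or equivalently if $K(x)\succ0$ for $x>0$. Its *redundancy* is then $r=m-n$, and it is *statically determinate* if $r=0$.

**Definition 2 (Elastic forces and buckling factor).** For a rigid truss with $x>0$, the elastic forces under $f\in\mathbb R^n$ are

$$
q(x)=\operatorname{diag}(x_e/l_e)\,C^{\mathrm T}K(x)^{-1}f.
$$

The buckling factor is

$$
\Lambda(x)=\sup\{\tau\ge0\mid K(x)+\tau G(q(x))\succeq0\}\in(0,\infty].
$$

The elastic forces satisfy $Cq(x)=f$, and the compliance $f^{\mathrm T}K(x)^{-1}f$ equals $\sum_el_eq_e(x)^2/x_e$. Moreover, $1/\Lambda(x)=\max\{0,\lambda_1(-G(q(x)),K(x))\}$.

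### 2.2 Problem setting

Section 3 concerns one load. In Section 4, we allow several loads under the following assumption.

**Assumption 1.**
- The truss $\mathcal T$ is rigid, has an unsupported joint, and lies in an open convex set $\Omega\subset\mathbb R^d$.
- The set of loads $\mathcal F\subset\mathbb R^n$ is finite and spans a space of dimension $p\ge1$.
- A required buckling factor $\tau\ge0$ is given. If $\tau>0$, then $0\notin\operatorname{conv}\mathcal F$.

The last condition holds for linearly independent loads, and in particular for one nonzero load.

**Definition 3 (Relaxed design).** A relaxed design is a pair $(x,Q)$, where $x>0$ and $Q:\operatorname{span}\mathcal F\to\mathbb R^m$ is linear with $CQf=f$. It is *strictly stable* if $K(x)+\tau G(Qf)\succ0$ for all $f\in\mathcal F$.

For independent loads, this amounts to choosing arbitrary equilibrated forces for each load. For dependent loads, the linearity of $Q$ is necessary for an elastic realization.

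### 2.3 Basic properties and problem classes

The following is proved in [1, Section 3.3]. Let $A,B$ be affine symmetric-matrix-valued functions with $B(z)\succ0$ on the positive orthant. Then $\lambda_1(A(z),B(z))$ is pseudoconvex there. In particular, every Clarke stationary point over a compact convex subset is a global minimizer.

Suppose that $x_{\min}>0$. This result applies to (1) for a statically determinate truss, since $q(x)=C^{-1}f$ is then constant. It applies to (2) for every rigid truss and $\sigma<\infty$, after a translation of $q$ into the positive orthant.

We also use a standard form of Finsler's lemma.

**Lemma 2.** If $X\succeq0$ and the symmetric matrix $Y$ is positive definite on $\ker X$, then $aX+Y\succ0$ for all sufficiently large $a$.

*Proof.* Otherwise, there are $a_k\to\infty$ and unit vectors $v_k\to v$ with $v_k^{\mathrm T}(a_kX+Y)v_k\le0$. Then $v\in\ker X$ and $v^{\mathrm T}Yv\le0$, a contradiction. ∎

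## 3 Hardness on a fixed ground structure

We reduce from the independent set problem. The truss below contains a chain of bars that must be flexible enough to shed a compressive force. However, two bars corresponding to adjacent vertices cannot both be thin.

### 3.1 A truss with one redundant bar

Take a graph with vertices $1,\dots,N$, edge set $\mathcal E$ and independence number $\alpha$. For integers $1\le\kappa\le N$ and $R\ge1$, set

$$
\theta=\kappa+\tfrac12,\qquad \ell=\frac{\theta}{4R},\qquad M=10^6N^9R^2,\qquad P=\frac{\theta^2}{M^2},\qquad V_0=\frac{M^4}{4R}.
$$

Define a quadratic form on $\mathbb R^{N+1}$ by

$$
\Phi(s)=8N\sum_{\{i,j\}\in\mathcal E}s_is_j-\frac1{2R}\sum_{i=1}^{N+1}s_i^2 .
$$

Write $s_i=u_i-u_{i-1}$ with $u_0=0$. For $i<j$, we have

$$
2s_is_j=(u_j-u_{i-1})^2+(u_{j-1}-u_i)^2-(u_j-u_i)^2-(u_{j-1}-u_{i-1})^2 .
$$

Hence there are explicit rational numbers $g_{ij}$ with $|g_{ij}|\le9N$ such that

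$$
\Phi(s)=\sum_{0\le j<i\le N+1}g_{ij}(u_i-u_j)^2. \tag{3}
$$

The plane truss has the following joints.

- The joint $J_0=(0,0)$ is pinned.
- The joints $J_i=(i,0)$ for $1\le i\le N$, and $J_{N+1}=(N+1+\ell,0)$, are on horizontal rollers.
- The joint $T=(N+1,0)$ is unsupported.
- For $0\le j<i\le N+1$, an unsupported joint $U_{ij}$ lies above $J_i$ at height $h_{ij}=\frac34\|J_i-J_j\|$.
- There are two further pins at $J_{N+1}+(M^2,0)$ and $T-(0,M^3)$.

It has the following bars.

- The *chain bars* $J_0J_1,\dots,J_{N-1}J_N,J_NT$ have length 1 and are numbered $1,\dots,N+1$.
- The *link* is $TJ_{N+1}$.
- The *return bar*, of length $M^2$, connects $J_{N+1}$ to its pin.
- The *post*, of length $M^3$, connects $T$ to its pin.
- Each $U_{ij}$ has a vertical bar to $J_i$ and a diagonal bar to $J_j$.

There are $m=N^2+4N+6$ bars, all of rational length. Apart from the return bar and the post, their lengths are at most $3N$. Deleting the return bar leaves a statically determinate truss, so the redundancy is one.

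We apply the force $(-P,0)$ at $T$ and the force $(0,g_{ij}h_{ij})$ at each $U_{ij}$. By equilibrium, the diagonals and the post are unloaded, and the vertical bar at $U_{ij}$ carries $g_{ij}h_{ij}$. The chain bars carry a common force $q_-$. The link and the return bar carry $q_+=q_-+P$. Introduce the flexibilities

$$
F=\sum_{i=1}^{N+1}\frac1{x_i},\qquad F'=\frac{\ell}{x_{\rm link}}+\frac{M^2}{x_{\rm ret}}.
$$

Compatibility reads $Fq_-+F'q_+=0$, which gives $q_-=-PF'/(F+F')$ and $q_+=PF/(F+F')$.

For a displacement $v$, let $u_i$ and $u_{ij}$ be the horizontal displacements of $J_i$ and $U_{ij}$. Let $w$ be the vertical displacement of $T$, and let $\delta_e$ be the elongation of bar $e$. Then

$$
v^{\mathrm T}\bigl(K(x)+\tau G(q(x))\bigr)v=\left(\frac{x_{\rm post}}{M^3}+\tau P\,\frac{F/\ell-F'}{F+F'}\right)w^2+\Psi_\tau(v), \tag{4}
$$

where

$$
\Psi_\tau(v)=\sum_{e\ne{\rm post}}\frac{x_e}{l_e}\delta_e^2+\tau\sum_{j<i}g_{ij}(u_{ij}-u_i)^2
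$$

does not depend on $w$.

### 3.2 Stable designs and independent sets

**Lemma 3.** Suppose that $x>0$, $l^{\mathrm T}x\le V_0$ and $\Lambda(x)\ge1$. Put $\underline x=\min_{i\le N+1}x_i$. Then $\mathcal I(x)=\{i\le N\mid x_i\le4N\}$ is an independent set, and

$$
\underline x\ge\frac1{4R},\qquad |\mathcal I(x)|+1>\kappa\,\underline x .
$$

*Proof.* The volume bound gives

$$
\frac{x_{\rm ret}}{M^2}<\frac1{4R},\qquad F'>4R,\qquad \frac{x_{\rm post}}{M^3}<\frac1{4M^2}. \tag{5}
$$

Given $s\in\mathbb R^{N+1}$, set $u_i=s_1+\dots+s_i$ and $u_{ij}=u_j$. Move $T$ horizontally by $u_{N+1}$, and set all vertical displacements to zero. Only the chain bars and the return bar change length. By (3), (5) and stability at $\tau=1$,

$$
\sum_ix_is_i^2+\frac1{4R}\Bigl(\sum_is_i\Bigr)^2+\Phi(s)\ge0 .
$$

Taking a coordinate vector for $s$ gives $x_i\ge1/(4R)$. For an edge $\{i,j\}$, take $s_i=1$, $s_j=-1$ and all other entries zero. This gives $x_i+x_j>8N$, so $\mathcal I(x)$ is independent.

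Next, suppose that $F\le\theta-\frac14$. The ratio $(F'-F/\ell)/(F'+F)$ increases with $F'$. Using $F'>4R$ and $\theta\ge\frac32$, we obtain

$$
\frac{F'-F/\ell}{F'+F}\ge\frac{4R(1-F/\theta)}{4R+F}\ge\frac{R}{\theta(4R+\theta)}\ge\frac1{4\theta^2}.
$$

By (5), the coefficient of $w^2$ in (4) is then negative at $\tau=1$, contradicting stability. Therefore,

$$
\kappa+\frac14<F\le\frac{|\mathcal I(x)|+1}{\underline x}+\frac N{4N},
$$

which proves the last inequality. ∎

Conversely, let $\mathcal I$ be an independent set. Define a design $x^{\mathcal I}$ by giving area 1 to the post and to the chain bars in $\mathcal I\cup\{N+1\}$. Give the return bar the area $\frac{M^2}{4R}\cdot\frac{4\theta}{4\theta+1}$, and all other bars the area $M$.

**Lemma 4.** The design $x^{\mathcal I}$ has all areas at least 1, has volume less than $V_0$, and satisfies $\Psi_R\ge0$. If $|\mathcal I|\ge\kappa$, then $\Lambda(x^{\mathcal I})\ge R$.

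*Proof.* The bound on the areas is immediate. The return bar leaves a volume of $V_0/(4\theta+1)\ge M^4/(28RN)$. The other bars use at most $M^3+27N^3M\le2M^3$, which is smaller.

Let $y'$ collect the elongations of the chain bars in $\mathcal I\cup\{N+1\}$. Let $y''$ collect those of the bars of area $M$. We have

$$
u_{ij}-u_i=\tfrac54\delta_{U_{ij}J_j}-\tfrac34\delta_{U_{ij}J_i}-(u_i-u_j),
$$

and $u_i-u_j$ is a sum of at most $N+2$ elongations. Thus $u_{ij}-u_i$ is a linear form in $(y',y'')$ with squared norm at most $6N$. There are at most $3N^2$ such forms. Consequently, $\sum g_{ij}(u_{ij}-u_i)^2$ is a quadratic form in $(y',y'')$ of operator norm at most $L=162N^4$.

When $y''=0$, this form equals $\Phi(s)=-\|y'\|^2/(2R)$, because $\mathcal I$ is independent. It follows that

$$
\Psi_R\ge\frac12\|y'\|^2+\frac M{3N}\|y''\|^2-RL\bigl(2\|y'\|\|y''\|+\|y''\|^2\bigr)\ge0,
$$

since $M/(3N)\ge2R^2L^2+RL$.

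Finally, if $|\mathcal I|\ge\kappa$, then

$$
\ell F'=\frac{\ell^2}M+\theta+\frac14\le\kappa+1\le F .
$$

The coefficient of $w^2$ in (4) is therefore positive for every $\tau\ge0$. ∎

### 3.3 Inapproximability

We use Zuckerman's theorem [16]: for every $\epsilon>0$, approximating the independence number within $N^{1-\epsilon}$ is NP-hard.

**Theorem 5.** Consider plane trusses with rational data, one load case and redundancy one. Let $\Lambda^*=\sup_{x\in S}\Lambda(x)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes $\Lambda^*\le1$ from either of the following:

(a) $\Lambda^*\ge2^{m^c}$, when $x_{\min}=1$ and $c$ is any fixed positive integer;

(b) $\Lambda^*\ge m^{1/2-\epsilon}$, when $x_{\min}=0$ and $\epsilon\in(0,\frac12)$ is fixed.

*Proof.* The truss is constructed in time polynomial in $N$ and $\log R$. If $\alpha\ge\kappa$, then Lemma 4 gives $\Lambda^*\ge R$ for both values of $x_{\min}$.

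For (a), take $R=2^{m^c}$. If a design with $x\ge1$ has $\Lambda(x)\ge1$, then Lemma 3 gives $\alpha\ge\kappa$. The algorithm would therefore decide the independent set problem.

For (b), take $R=\lceil m^{1/2-\epsilon}\rceil$ and run the algorithm for every $\kappa$. Let $\kappa^*$ be the largest value for which it does not answer $\Lambda^*\le1$. Then $\kappa^*\ge\alpha$. For this value, some design has $\Lambda(x)\ge1$, so Lemma 3 gives $\kappa^*<4R(\alpha+1)\le8R\alpha$. Since $8R\le N^{1-\epsilon}$ for large $N$, this contradicts [16]. ∎

For polynomially bounded $R$, all numerators and denominators in the construction are polynomially bounded. Hence the problem is strongly NP-hard. The construction also shows unconditionally how badly pseudoconvexity fails.

**Corollary 6.** For every $\kappa$, there is a plane truss with redundancy one and $O(\kappa^2)$ bars for which $\{x\in S\mid\Lambda(x)\ge1\}$ has at least $2^\kappa$ connected components.

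*Proof.* Use $x_{\min}=1$ and a graph consisting of $\kappa$ disjoint edges. By Lemma 3, for each $x$ in this set, $\mathcal I(x)$ contains exactly one end of each edge. For each of the $2^\kappa$ possible sets $\mathcal I$, the condition $\mathcal I(x)=\mathcal I$ is equivalent to $x_i\le4N$ for all $i\in\mathcal I$. These conditions partition the set into relatively closed pieces, all nonempty by Lemma 4. ∎

## 4 Exactness of the relaxation with added joints

Suppose that Assumption 1 holds, and fix a strictly stable relaxed design $(x,Q)$. We first add $p$ light strings of bars, one for each independent load. We then insert small levers that tie the forces in selected bars to the forces in the strings.

Choose a nonzero linear functional $\phi$ on $\operatorname{span}\mathcal F$. If $\tau>0$, choose it positive on $\mathcal F$, which is possible because $0\notin\operatorname{conv}\mathcal F$. Take a basis $f^1,\dots,f^p$ of $\operatorname{span}\mathcal F$ with $\phi(f^k)=1$.

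Complete this basis to a basis of $\mathbb R^n$ using $n-p$ columns of $C$. Let $E_0$ be the corresponding set of bars, and let $E$ be the set of the remaining $r+p$ bars. For each $e\in E$, select one of its end joints and denote it by $o_e$.

### 4.1 Strings

The unsupported joint of $\mathcal T$ has $d$ bars with independent directions. Their other ends are affinely independent. Add three *base joints* $O_1,O_2,O_3$, and tie each of them to these $d$ ends.

For each $k=1,\dots,p$, add a path $O_1X_1\cdots X_sO_2$ with $s=d|E|$ new joints. Connect each $X_j$ by a bar, called a *handle*, to a joint $o_e$, assigning exactly $d$ handles to each $e\in E$. If $d=3$, also connect each $X_j$ to $O_3$. The path and these bars form *string $k$*.

If $d=3$, add for each $e\in E$ two further bars $e'$ and $e''$, called *guys*, from $o_e$ to $O_1$ and $O_2$.

Place the new joints at generic positions in $\Omega$. Then the following hold.

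- The $d$ ties of each base joint have independent directions.
- Any $d$ of the $d+1$ bars at a joint $X_j$ have independent directions.
- The $d$ handles assigned to $e$ in one string have independent directions.
- If $d=3$, the directions of $e,e',e''$ are independent.

Call the resulting truss $\mathcal T_1$, with equilibrium matrix $C_1$. Loads and force vectors of $\mathcal T$ are extended by zero.

**Lemma 7.** The truss $\mathcal T_1$ is rigid and has redundancy $\binom d2|E|$. Moreover:

(a) The forces on string $k$ that are in equilibrium at its joints $X_j$ form a one-dimensional space.

(b) There is $z^k\in\ker C_1$ that is nonzero on every bar of string $k$ and vanishes on all other strings and on all guys.

(c) Give every new bar the area $\eta^{1/3}$, keep the old areas, and define $Q_1f^k=Qf^k+\eta z^k$. For all sufficiently small $\eta>0$, this is a strictly stable relaxed design on $\mathcal T_1$.

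*Proof.* Each new joint is connected to earlier joints by $d$ bars with independent directions. Hence a displacement that vanishes on $\mathcal T$ and elongates no new bar is zero. This proves rigidity.

Each string has $ds$ degrees of freedom and $ds+1$ bars. There are $\binom d2-1$ guys for each $e\in E$. The redundancy is therefore $r+p+\bigl(\binom d2-1\bigr)|E|=\binom d2|E|$.

At $X_j$, the linear dependence among the $d+1$ directions is unique up to scale and has no zero coefficient. Thus the force in $O_1X_1$ determines all forces along the string, and if it is nonzero, so are all the others. This proves (a).

For (b), take such a nonzero system of forces and balance it at the base joints by their ties. The remaining load acts on $\mathcal T$. It can be balanced by the old bars because $C$ is surjective.

For (c), we have $C_1Q_1f=f$ by (b). The stability matrix for $f\in\mathcal F$ has the form

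$$
Y_f+\eta^{1/3}K_{\rm new}+O(\eta).
$$

Here $Y_f\succeq0$ is the extension by zero of $K(x)+\tau G(Qf)$, and $K_{\rm new}\succeq0$ is the stiffness of the new bars with unit areas. Their kernels intersect trivially, so $Y_f+K_{\rm new}\succeq cI$ for some $c>0$. For $\eta\le1$, the stability matrix is at least $(c\eta^{1/3}-O(\eta))I$. ∎

### 4.2 Levers

Let $\xi_b\in\mathbb R^d$ be a finite family of points. A *lever* with these terminals has a *pivot* joint at $0$, one terminal joint at each $\xi_b$, and $d$ further joints $\zeta_1,\dots,\zeta_d$. The latter are affinely independent, and their affine hull avoids $0$ and every $\xi_b$. The bars connect all pairs among $0,\zeta_1,\dots,\zeta_d$, and connect each terminal to all the $\zeta_j$.

Hold the pivot fixed. Let $\hat K$ be the stiffness matrix of the lever with unit areas, and let $\hat G$ be its geometric stiffness matrix.

**Lemma 8.** The kernel of $\hat K$ consists of the rotations $v(\xi)=W\xi$ with $W^{\mathrm T}=-W$. Apply forces $h_b$ at the terminals, and put $\Sigma=\sum_b\xi_bh_b^{\mathrm T}$.

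(a) Bar forces $\hat q$ in equilibrium with the $h_b$ exist if and only if $\Sigma$ is symmetric. They are unique and transmit the force $\sum_bh_b$ to the pivot.

(b) If $\Sigma=\gamma I$ with $\gamma>0$, then $\hat G(\hat q)$ is positive definite on $\ker\hat K$.

*Proof.* The simplex $0,\zeta_1,\dots,\zeta_d$ is infinitesimally rigid, and each terminal is attached to it by $d$ independent bars. This identifies the kernel, which has dimension $\binom d2$.

The number of degrees of freedom exceeds the number of bars by $d^2-\binom{d+1}2=\binom d2$. The columns of the equilibrium matrix are thus independent. A load belongs to their span exactly when it does no work on rotations, that is, when $\operatorname{tr}(W\Sigma)=0$ for all skew-symmetric $W$. The force on the pivot follows from the overall balance of forces. This proves (a).

For any matrix $Z$, the principle of virtual work with $v(\xi)=Z\xi$ gives

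$$
\sum_c\hat q_cl_c\,t_c^{\mathrm T}Zt_c=\operatorname{tr}(Z\Sigma),
$$

where $c$ runs over the bars of the lever. For a rotation $v(\xi)=W\xi$, the vector $\Delta_cv=l_cWt_c$ is orthogonal to $t_c$. Taking $Z=W^{\mathrm T}W$, we obtain

$$
v^{\mathrm T}\hat G(\hat q)v=\sum_c\hat q_cl_c\|Wt_c\|^2=\gamma\operatorname{tr}(W^{\mathrm T}W),
$$

which proves (b). ∎

The skew-symmetric part of $\Sigma$ governs equilibrium, and its symmetric part governs stability. We next prescribe both parts at once.

### 4.3 Realization of relaxed designs

**Theorem 9.** Under Assumption 1, let $(x,Q)$ be a strictly stable relaxed design, and let $\epsilon>0$. There is a statically determinate truss $\mathcal T'$ in $\Omega$, with areas $x'>0$, whose elastic forces $q'$ have the following properties for every $f\in\mathcal F$.

(i) The truss retains the joints, supports and loads of $\mathcal T$. It has $O(p(r+p))$ new joints, all unsupported and unloaded.

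(ii) Every bar $e$ of $\mathcal T$ is present with the same area, with at most one end moved to a new joint within distance $\epsilon$. Its force satisfies $|q'_e-(Qf)_e|\le\epsilon$.

(iii) The other bars have total volume at most $\epsilon$. Each of them satisfies $|q'_e|\le\epsilon\min\{x'_e,\ (x'_e/l'_e)^2\}$.

(iv) $K'(x')+\tau G'(q')\succ0$.

*Proof.* The new bars of $\mathcal T_1$ have area $\eta^{1/3}$ and forces $O(\eta)$, while the old forces change by $O(\eta)$. Fix $\eta$ so small that Lemma 7(c) holds and that $(\mathcal T_1,Q_1)$ satisfies the bounds in (ii) and (iii) with $\epsilon/2$.

*Step 1: choice of the levers.* For $e\in E$, let $\mathcal B_e$ consist of $e$, its guys, and its handles from all $p$ strings. Orient the directions $t_b$ of these bars away from $o_e$. We choose a point $\xi_b$ for each $b\in\mathcal B_e$ and define, for force vectors $y$ on $\mathcal T_1$,

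$$
\Sigma_e(y)=\sum_{b\in\mathcal B_e}y_b\,\xi_bt_b^{\mathrm T}.
$$

If $d=2$, let $\xi_e$ be a unit normal to $t_e$. If $d=3$, put $\xi_e=t_{e'}$, $\xi_{e'}=t_{e''}$ and $\xi_{e''}=t_e$. In both cases, the matrices $\xi_bt_b^{\mathrm T}$ belonging to $e$ and its guys have linearly independent skew-symmetric parts.

For the $d$ handles in $\mathcal B_e$ that belong to string $k$, choose the points $\xi_b$ so that

$$
\sum_b(Q_1f^k)_b\,\xi_bt_b^{\mathrm T}=I-(Q_1f^k)_e\,\xi_et_e^{\mathrm T}.
$$

This is possible because the vectors $(Q_1f^k)_bt_b$ form a basis of $\mathbb R^d$. The guys and the other strings carry no force in $Q_1f^k$. Hence $\Sigma_e(Q_1f^k)=I$, and by linearity,

$$
\Sigma_e(Q_1f)=\phi(f)I\qquad(e\in E,\ f\in\operatorname{span}\mathcal F). \tag{6}
$$

For each $e\in E$, take a lever with terminals $\xi_b$, scale it by $\rho>0$, and translate it so that its pivot is the joint $o_e$. Detach each $b\in\mathcal B_e$ from $o_e$ and attach it to its own terminal. Call the result $\mathcal T_\rho$. It satisfies (i) and lies in $\Omega$ for small $\rho$.

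*Step 2: static determinacy.* Each lever adds $\binom d2$ more degrees of freedom than bars. By Lemma 7, the equilibrium matrix of $\mathcal T_\rho$ is square.

This matrix depends only on the directions of the bars. Those of the lever bars do not depend on $\rho$, and the others converge to their directions in $\mathcal T_1$. The matrix therefore has a limit $C_0$ as $\rho\to0$.

By Lemma 8(a), solving $C_0q=f$ is equivalent to finding forces $y$ on $\mathcal T_1$ such that

$$
C_1y=f,\qquad \Sigma_e(y)\text{ is symmetric for every }e\in E. \tag{7}
$$

The lever forces are then determined uniquely by $y$.

We claim that $C_0$ is nonsingular. Let $y$ solve (7) with $f=0$. By Lemma 7(a), there are numbers $\beta_k$ such that

$$
y'=y-\sum_k\beta_kQ_1f^k
$$

vanishes on every string. By (6), each $\Sigma_e(y')$ is symmetric. The independence of the skew-symmetric parts in Step 1 shows that $y'$ vanishes on $E$ and on the guys. Equilibrium at the base joints then shows that it vanishes on their ties.

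Thus $y'$ is supported on $E_0$ and satisfies $Cy'=-\sum_k\beta_kf^k$. The columns indexed by $E_0$, together with the $f^k$, form a basis. Hence $y'=0$ and all $\beta_k=0$, which proves the claim.

It follows that $\mathcal T_\rho$ is statically determinate for small $\rho$. Its elastic forces do not depend on the areas and converge to $C_0^{-1}f$. By (6), $y=Q_1f$ solves (7). The limiting forces are therefore $Q_1f$ on the bars of $\mathcal T_1$, and certain forces $\hat q(f)$ on the levers.

*Step 3: areas and stability.* Keep the areas of the bars of $\mathcal T_1$, and give all lever bars a common area $a$. Choose $a$ so large that every component of every $\hat q(f)$, $f\in\mathcal F$, has absolute value less than $\epsilon a/2$.

If $\tau=0$, property (iv) follows from rigidity. Suppose that $\tau>0$. Then $\phi(f)>0$ on $\mathcal F$. By (6) and Lemmas 8(b) and 2, we may increase $a$ so that

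$$
a\hat K+\tau\hat G(\hat q(f))\succeq2cI \tag{8}
$$

for some $c>0$, for all levers and all $f\in\mathcal F$. From now on, $a$ is fixed.

Write a displacement of $\mathcal T_\rho$ as $(v,\delta)$. Here $v$ is the displacement of the joints of $\mathcal T_1$, and $\delta$ collects the displacements of the lever joints relative to their pivots. The lever bars have lengths proportional to $\rho$, and their forces converge. By (8), their contribution to the stability form is at least $c\|\delta\|^2/\rho$ for small $\rho$.

The contribution of all other bars is a quadratic form $Y_\rho(v,\delta)$ that converges to a form $Y_0$. For $\delta=0$, the form $Y_0$ is the stability form of $(\mathcal T_1,Q_1f)$, which is positive definite. By Lemma 2, there is $b>0$ such that $Y_0+b\|\delta\|^2$ is positive definite. The same holds for $Y_\rho+c\|\delta\|^2/\rho$ when $\rho$ is small. This proves (iv).

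Finally, the levers have lengths and total volume $O(\rho)$, and all forces converge. Hence (ii) and (iii) hold for sufficiently small $\rho$. ∎

The last bound in (iii) shows that the added bars also satisfy any prescribed Euler constraint against local buckling.

**Remark 1.** Theorem 9 is a statement about the linear model used in [3–6]. It gives no bound on the displacements of the new joints or on the rotations of the levers, and the new bars need not respect a lower bound on their areas. We make no claim about the geometrically nonlinear critical load of $\mathcal T'$.

**Corollary 10.** Let $f\ne0$, let $x_{\min}>0$ and $\sigma<\infty$, and let the ground structure be rigid with an unsupported joint. Let $(x,q)$ be a Clarke stationary point of (2), and put

$$
\tilde\Lambda=\sup\{\tau\ge0\mid K(x)+\tau G(q)\succeq0\}.
$$

Then $\tilde\Lambda$ is at least the buckling factor of every design in $S$ whose elastic stresses are bounded by $\sigma$. For all $0\le\tau<\tilde\Lambda$ and $\epsilon>0$, there is a statically determinate truss with the same supports and load that has volume at most $V_0+\epsilon$, stresses at most $\sigma+\epsilon$, and buckling factor greater than $\tau$.

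*Proof.* By Section 2.3, $(x,q)$ minimizes (2) globally. Every elastic design in the statement is feasible for (2). For $\tau<\tilde\Lambda$, the relaxed design is strictly stable, so Theorem 9 applies. ∎

### 4.4 The least volume over all trusses

Fix a set $\Gamma\subset\Omega$ of available supports. Let $\mathcal F$ be a finite set of loads acting at finitely many points of $\Omega\setminus\Gamma$ and satisfying the conditions in Assumption 1. Consider all rigid trusses in $\Omega$ that include the loaded points as joints and are supported only by pins in $\Gamma$.

For $\sigma,\bar c\in(0,\infty]$, impose the following constraints on the forces $q$ under each load:

$$
|q_e|\le\sigma x_e,\qquad \sum_e\frac{l_eq_e^2}{x_e}\le\bar c,\qquad K(x)+\tau G(q)\succeq0. \tag{9}
$$

Let $V^{\rm el}$ be the infimal volume when $q$ is the elastic force vector. Let $V^{\rm rel}$ be the infimal volume over relaxed designs, with $q=Qf$. On each ground structure, the latter problem is convex in $(x,Q)$.

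**Corollary 11.** We have $V^{\rm el}=V^{\rm rel}$, and this value is approached by statically determinate trusses. In particular, for $\tau=0$ the elastic and plastic optima coincide for every finite set of loads.

*Proof.* Elastic forces depend linearly on the load, so $V^{\rm rel}\le V^{\rm el}$.

Conversely, take a relaxed design satisfying (9), and multiply its areas by a number slightly greater than 1. All constraints become strict, since $K(x)\succ0$. Apply Theorem 9. By (iii), the added bars contribute at most $\epsilon^3$ to the compliance. For small $\epsilon$, the resulting elastic truss satisfies (9), and its volume is arbitrarily close to that of the relaxed design. ∎

We now identify this value by duality. For a field $u$ on $\Omega$ and distinct points $a,b\in\Omega$, put $t=(a-b)/\|a-b\|$. Define the strain and the rotation of the segment $ab$ by

$$
\mathrm e_{ab}(u)=\frac{t^{\mathrm T}(u(a)-u(b))}{\|a-b\|},\qquad
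\mathrm r_{ab}(u)=\frac{(I-tt^{\mathrm T})(u(a)-u(b))}{\|a-b\|}.
$$

The same formulas apply to fields with values in $\mathcal H^d$, where $\mathcal H$ is a real Hilbert space. Such a field represents a family of buckling modes.

**Theorem 12.** Let the loads $f^1,\dots,f^p$ be linearly independent, let $\sigma<\infty$ and $\bar c=\infty$, and let $\Gamma$ contain $d$ affinely independent points. Then

$$
V^{\rm el}=\max\ \sum_{k=1}^p\langle f^k,u^k\rangle .
$$

The maximum is taken over Hilbert spaces $\mathcal H$ and fields $u^k:\Omega\to\mathbb R^d$ and $w^k:\Omega\to\mathcal H^d$ that vanish on $\Gamma$ and satisfy

$$
\sum_{k=1}^p\Bigl(\|\mathrm e_{ab}(w^k)\|^2+\sigma\bigl|\mathrm e_{ab}(u^k)+\tau\|\mathrm r_{ab}(w^k)\|^2\bigr|\Bigr)\le1\qquad(a\ne b). \tag{10}
$$

*Proof.* Take fields satisfying (10) and a design satisfying (9), with forces $q^k$. For a bar $e=ab$, write $\mathrm e_e$ and $\mathrm r_e$ for $\mathrm e_{ab}$ and $\mathrm r_{ab}$. Equilibrium and stability give

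$$
\langle f^k,u^k\rangle=\sum_el_eq^k_e\,\mathrm e_e(u^k),\qquad
0\le\sum_el_e\bigl(x_e\|\mathrm e_e(w^k)\|^2+\tau q^k_e\|\mathrm r_e(w^k)\|^2\bigr).
$$

Add these relations, sum over $k$, and use the stress bound and (10). This gives $\sum_k\langle f^k,u^k\rangle\le l^{\mathrm T}x$.

For the converse, fix $d$ affinely independent points of $\Gamma$, and a point $a_0\in\Omega$ outside their hyperplane. Let $\Pi\subset\Omega$ be a finite set containing these points and the loaded points. Connect all pairs of $\Pi$ by bars, and pin $\Pi\cap\Gamma$.

A point outside the hyperplane has $d$ independent bars to the fixed supports. For a point on the hyperplane, the bars to those supports and to $a_0$ span $\mathbb R^d$. The ground structure is therefore rigid.

On this ground structure, consider the semidefinite program

$$
\min\ l^{\mathrm T}x\quad\text{subject to}\quad Cq^k=f^k,\quad |q^k_e|\le\sigma x_e,\quad K(x)+\tau G(q^k)\succeq0 .
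$$

It is strictly feasible for large areas. Its value is at least $V^{\rm rel}=V^{\rm el}$, since zero areas can be increased slightly. Hence its dual has an optimal solution of value at least $V^{\rm el}$.

Let $u^k$ be the multipliers of the equilibrium equations. Write the multipliers $Y^k\succeq0$ of the stability constraints as Gram matrices of fields $w^k$ on $\Pi$. The Lagrangian is

$$
\sum_k\langle f^k,u^k\rangle+\sum_el_e\Bigl[x_e\Bigl(1-\sum_k\|\mathrm e_e(w^k)\|^2\Bigr)-\sum_kq_e^k\bigl(\mathrm e_e(u^k)+\tau\|\mathrm r_e(w^k)\|^2\bigr)\Bigr].
$$

It is bounded below on the cone $|q_e^k|\le\sigma x_e$ exactly when (10) holds for all pairs in $\Pi$. We thus obtain fields on $\Pi$ that vanish on $\Pi\cap\Gamma$, satisfy (10), and have objective value at least $V^{\rm el}$.

For each fixed $a\in\Pi$, apply (10) to the bars used above to prove rigidity. This bounds first $w^k(a)$ and then $u^k(a)$, independently of $\Pi$. Extend the fields by zero outside $\Pi$, and order the sets $\Pi$ by inclusion. By Tychonoff's theorem, the fields $u^k$ and the Gram kernels of the $w^k$ have a common cluster point for pointwise convergence.

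The limiting kernels are positive semidefinite, so they are Gram kernels of Hilbert-space-valued fields on $\Omega$. The objective, each inequality (10), and each support condition involve only finitely many values. They therefore pass to the limit, and the limiting fields attain $V^{\rm el}$. ∎

For $p=1$ and $\tau=0$, one may take $w^1=0$, and (10) reduces to Michell's condition $|\mathrm e_{ab}(u)|\le1/\sigma$.

## 5 Examples

### 5.1 The effect of added joints

**Example 1.** In Section 3, take the complete graph with $\kappa=N=8R$. By Lemma 3, a design with $x>0$, volume at most $V_0$ and $\Lambda(x)\ge1$ would give an independent set with at least two vertices. Hence every elastic design on this ground structure has $\Lambda(x)<1$.

Now take the areas $x^{\emptyset}$ and replace the horizontal forces by the equilibrated values $q_-=0$ and $q_+=P$. The coefficient of $w^2$ in the stability form is positive, and $\Psi_R\ge0$ by Lemma 4. The volume is less than $V_0$, so a slight increase of the areas gives strict stability at $\tau=R$.

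Theorem 9 then gives a statically determinate truss of volume at most $V_0$ with buckling factor greater than $R$. Thus the relaxation gap on a fixed ground structure is unbounded, and added joints close it.

### 5.2 An optimal column

**Example 2.** Let $\Omega=\mathbb R^2$ with coordinates $(y_1,y_2)$, and let $\Gamma$ be the line $y_2=0$. Apply a downward force $P$ at $(0,H)$. Suppose that $\chi=\sigma\tau\in(0,1]$, and take

$$
u=\Bigl(0,\,-\frac{1+\chi}{\sigma}y_2\Bigr),\qquad w=\bigl(\sqrt{1+\chi}\,y_2,\,0\bigr).
$$

For a segment at angle $\psi$ to the vertical, put $c=\cos^2\psi$. The left-hand side of (10) is

$$
(1+\chi)\bigl(c(1-c)+c-\chi c^2\bigr)=1-\bigl(1-(1+\chi)c\bigr)^2\le1 .
$$

Hence $V^{\rm el}\ge PH(1+\chi)/\sigma$.

Two fully stressed bars from the loaded point to $\Gamma$, placed symmetrically with $\tan^2\psi=\chi$, have exactly this volume. Their stability matrix is a positive multiple of

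$$
\operatorname{diag}\bigl(\sin^2\psi-\chi\cos^2\psi,\ \cos^2\psi-\chi\sin^2\psi\bigr)=\operatorname{diag}(0,\,1-\chi)\succeq0 .
$$

Therefore, $V^{\rm el}=PH(\sigma^{-1}+\tau)$ among all plane trusses.

## 6 Conclusion

The difficulty of truss buckling optimization depends on whether the joints are prescribed. On a fixed ground structure, one redundant bar turns a pseudoconvex problem into one that is NP-hard to approximate. If joints may be added, compatibility has no effect on the optimal value, and the affine theory of [1] applies through the relaxation of [5].

Several questions remain open. Our levers are locked by the load itself, so for $\tau>0$ the construction does not cover load sets whose convex hull contains zero. It also does not control eigenfrequencies or the deformation before buckling. It would be useful to know how large the relaxation gap becomes when these quantities are constrained.

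## References

[1] A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno: On a minimization problem of the maximum generalized eigenvalue: properties and algorithms. arXiv:2312.01603 (2023).

[2] W. Achtziger, M. Kočvara: Structural topology optimization with eigenvalues. SIAM J. Optim. 18 (2007).

[3] A. Ben-Tal, F. Jarre, M. Kočvara, A. Nemirovski, J. Zowe: Optimal design of trusses under a nonconvex global buckling constraint. Optim. Eng. 1 (2000).

[4] M. Kočvara: On the modelling and solving of the truss design problem with global stability constraints. Struct. Multidiscip. Optim. 23 (2002).

[5] A. G. Weldeyesus, J. Gondzio, L. He, M. Gilbert, P. Shepherd, A. Tyas: Adaptive solution of truss layout optimization problems with global stability constraints. Struct. Multidiscip. Optim. 60, 2093–2111 (2019).

[6] A. G. Weldeyesus, J. Gondzio, L. He, M. Gilbert, P. Shepherd, A. Tyas: Truss geometry and topology optimization with global stability constraints. Struct. Multidiscip. Optim. 62, 1721–1737 (2020).

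[7] D. F. Yates, A. B. Templeman, T. B. Boffey: The complexity of procedures for determining minimum weight trusses with discrete member sizes. Int. J. Solids Struct. 18 (1982).

[8] W. S. Dorn, R. E. Gomory, H. J. Greenberg: Automatic design of optimal structures. J. Mécanique 3 (1964).

[9] A. G. M. Michell: The limits of economy of material in frame-structures. Philos. Mag. 8 (1904).

[10] G. Bouchitté, W. Gangbo, P. Seppecher: Michell trusses and lines of principal action. Math. Models Methods Appl. Sci. 18 (2008).

[11] G. Sved, Z. Ginos: Structural optimization under multiple loading. Int. J. Mech. Sci. 10 (1968).

[12] G. I. N. Rozvany, T. Sokół, V. Pomezanski: Fundamentals of exact multi-load topology optimization – stress-based least-volume trusses (generalized Michell structures) – Part I: Plastic design. Struct. Multidiscip. Optim. 50 (2014).

[13] M. Camar-Eddine, P. Seppecher: Determination of the closure of the set of elasticity functionals. Arch. Ration. Mech. Anal. 170 (2003).

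[14] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher: On the forces that cable webs under tension can support and how to design cable webs to channel stresses. Proc. R. Soc. A 475 (2019). arXiv:1810.12421.

[15] R. Connelly, W. Whiteley: Second-order rigidity and prestress stability for tensegrity frameworks. SIAM J. Discrete Math. 9 (1996).

[16] D. Zuckerman: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007).
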